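# Reliable sets of priors for Gaussian nonparametric regression: minimax convergence without adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Imprecise Gaussian Processes (IGPs) were introduced in the expectation that a set of priors gives more reliable decisions than a precise model, and that it may reduce the need to choose a kernel. This paper determines the convergence rates that are compatible with reliability. We consider the values of a regression function on a regular grid of $n$ points in $[0,1]^d$, observed with Gaussian noise of known variance, and allow the priors to depend on $n$. A method is reliable if, asymptotically and uniformly over a Hölder ball of order $\beta$, its upper probabilities reject each true linear inequality with at most the nominal probability.

We characterize the attainable exponents $\gamma$ of the root mean square contraction rate $n^{-\gamma}$. Reliable precise methods, and IGPs with a bounded number of basis functions, cannot exceed $(1/2-d/(4\beta))_+$. Reliable sets of priors reach the minimax exponent $\beta/(2\beta+d)$. However, they obey an exact trade-off between smoothness levels and are minimax for at most one of them. Imprecise methods that do not follow Bayes' rule are not subject to this trade-off.

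We also prove a finite-sample result for arbitrary covariates. On every convex class, some set of priors is reliable for all hypotheses and contracts at the minimax rate, up to constants and the noise level. If the class is symmetric, no such set of priors has a better rate at any point of the class shrunk by one half.

**Keywords:** Gaussian Process, imprecise probability, nonparametric regression, hypothesis testing, posterior contraction, adaptation.

## 1. Introduction

Bayesian regression with a Gaussian Process (GP) requires a mean function and a kernel, and the analyst often has little ground for choosing either. Following the theory of imprecise probability [1], Mangili [2] replaced the single GP by a set of priors, the IGP, which expresses near-ignorance about the coefficients of $p$ basis functions. Simulations in [2] suggest that the resulting decisions are more reliable than those of a precise GP, and other precise methods are expected there to share the weaknesses of the GP. A weaker specification of the covariance is left as a main direction for research.

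This raises three questions. Is there a guarantee that a set of priors can give and no precise method can? What does it cost in speed of convergence? Can a set of priors keep the guarantee while learning the smoothness of the function from the data? We answer them for arbitrary sets of priors, Gaussian or not. The guarantee is that a true hypothesis should rarely receive a small upper probability.

Several parts of the picture are known. Precise posteriors cannot give this guarantee for all hypotheses [3]. In the Gaussian model the flat prior gives it for half-spaces [4], but in nonparametric regression its posterior does not converge. Walley [5] obtained frequentist error control from contamination classes of priors. For Gaussian priors, the coverage of credible intervals and the different tuning needed for linear functionals and for the whole function are studied in [6]. Confidence balls can adapt over a limited range of smoothness [7, 8, 9, 10]. Certain hierarchical Gaussian priors fail to reproduce this adaptation, while a suitable data-dependent prior succeeds [11]. To our knowledge, the limits for arbitrary sets of priors have not been determined.

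Our main result, Theorem 2, concerns a regular grid, Gaussian noise of known variance and priors that may depend on $n$. Suppose that reliability for linear hypotheses is required on a Hölder ball of order $\beta$. A set of priors can then attain the exponents $\gamma(s)$ simultaneously on the subclasses of smoothness $s\ge\beta$ if and only if

$$\gamma(s)\le\min\Big\{\kappa,\Big(\frac12-\frac{\kappa d}{2s}\Big)_+\Big\}\quad\text{for all }s\ge\beta,$$

for some positive $\kappa\le\max\{1/4,\,2\beta/(4\beta+d)\}$. The right side equals the minimax exponent $s/(2s+d)$ for at most one $s$. The theorem also gives the exact limits for precise methods and for sets of priors that are reliable for all hypotheses. Theorem 1 treats the latter on general convex classes.

The lower bounds for sets of priors rest on one observation. Moving the data in a given direction tilts every posterior in that direction. Two data distributions therefore force similar conclusions when they are close in transport distance, even if a test can tell them apart.

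## 2. Regression with sets of priors

Consider observations $y_i=\varphi(x_i)+v_i$ at fixed covariates $x_1,\dots,x_n$. The noise is independent and Gaussian with known variance, which we set to 1. Inferences concern $f=[\varphi(x_1),\dots,\varphi(x_n)]^T$, so that

$$y=f+v,\qquad v\sim\mathcal N(0,I).$$

We write $P_f$ and $E_f$ for sampling probability and expectation, and $g$ for a generic value of the unknown vector. The Euclidean norm is $|\cdot|$, and $B(f,r)$ is a closed ball. A level $\alpha\in(0,1/2)$ is fixed throughout.

**Definition 1.** *A method assigns to each $y$ a nonempty set $\mathcal P_y$ of distributions on $\mathbb R^n$. Its upper probability is $\overline P(A|y)=\sup_{P\in\mathcal P_y}P(A)$, assumed measurable in $y$ for the sets used below.*

- *The method is **Bayesian** if $\mathcal P_y$ consists of the posteriors $\pi(dg|y)\propto e^{-|y-g|^2/2}\pi(dg)$ of a set of priors that does not depend on $y$. Improper priors are allowed if their posteriors are proper for every $y$.*
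- *The method has **rank at most $p$** if, for each $y$, the members of $\mathcal P_y$ are translates of one of them by vectors in a subspace of dimension at most $p$. The subspace may depend on $y$.*

Precise methods, Bayesian or not, have rank 0. The IGP with $p$ basis functions has rank at most $p$, because its posteriors share one covariance and their means are affine in a parameter in $\mathbb R^p$ [2, Prop. 2]. This remains true when its hyperparameters are estimated. Any fixed set of GPs, or of hierarchical mixtures of GPs, is Bayesian.

**Definition 2.** *A hypothesis $H\subseteq\mathbb R^n$ is rejected when $\overline P(H|y)<\alpha$. Closed half-spaces are called linear hypotheses, and singletons are called point hypotheses. For either family, the **error** on $\Theta\subseteq\mathbb R^n$ is*

$$\sup_{f\in\Theta}\ \sup_{H\ni f}\ P_f(H\text{ is rejected}).$$

*A number $r>0$ is a **radius** at $f$ if $E_f\overline P(|g-f|>r\,|\,y)\le\alpha/20$.*

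Error at most $\alpha$ for linear hypotheses means that one-sided credible bounds are also confidence bounds, for each function value, average or contrast taken separately. The error for point hypotheses bounds the error for all hypotheses. If $r$ is a radius at $f$, Markov's inequality gives

$$P_f\big(\overline P(|g-f|>r\,|\,y)>\alpha/3\big)\le 3/20. \tag{1}$$

### 2.1. Methods of finite rank

**Definition 3.** *Given orthonormal vectors $e_1,\dots,e_k$, the $(k,\delta)$-cube centered at $f_0$ is the set of vertices*

$$f_\omega=f_0+\delta a_\omega,\qquad a_\omega=k^{-1/2}\sum_{j=1}^k\omega_je_j,\qquad\omega\in\{-1,1\}^k.$$

The linear hypothesis $H_\omega=\{g:a_\omega^T(g-f_0)\ge\delta\}$ is true at $f_\omega$. Let $Q_\delta$ be the average of the laws $P_{f_\omega}$. We use two standard Gaussian computations (see, e.g., [12]). For every event $F$, the Cauchy–Schwarz inequality gives

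$$P_{f'}(F)^2\le e^{|f-f'|^2}P_f(F). \tag{2}$$

Moreover,

$$E_{f_0}\big[(dQ_\delta/dP_{f_0})^2\big]=\cosh^k(\delta^2/k)\le e^{\delta^4/(2k)}. \tag{3}$$

Part (a) of the next result is the usual testing bound for confidence sets [7, 8]. Part (b) shows that finite rank is a much stronger restriction.

**Proposition 1.** *Let a method have error at most $1/2$ for linear hypotheses on a $(k,\delta)$-cube, and let $r$ be a radius at its center.*

*(a) If $\delta\le k^{1/4}$, then $r\ge\delta$.*

*(b) If $\delta\le1/2$ and the rank is at most $p$, then $r^2\ge\alpha k\delta^2/(240(p+1))$.*

*Proof.* Translate so that $f_0=0$, and put $\eta(y)=\overline P(|g|>r\,|\,y)$.

(a) If $r<\delta$, each $H_\omega$ is disjoint from $B(0,r)$. The event $F=\{\eta\ge\alpha\}$ then has $Q_\delta(F)\ge1/2$, whereas $P_0(F)\le1/20$. By Cauchy–Schwarz and (3), $1/4\le e^{1/2}/20$, which is false.

(b) By (2), $P_0(\overline P(H_\omega|y)\ge\alpha)\ge e^{-1/4}/4>1/6$. Hence $E_0\overline P(H_\omega|y)\ge\alpha/6$ for every $\omega$. We claim that, for every $y$,

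$$2^{-k}\sum_\omega\overline P(H_\omega|y)\le2\eta(y)+\frac{16(p+1)r^2}{k\delta^2}. \tag{4}$$

This is clear if $\eta(y)\ge1/2$. Otherwise, let $P\in\mathcal P_y$ and the subspace $V$ be as in Definition 1. If the translate of $P$ by $u\in V$ belongs to $\mathcal P_y$, both $B(0,r)$ and $B(-u,r)$ have $P$-probability above $1/2$. Thus $|u|\le2r$. Writing $\Pi_V$ for the orthogonal projection on $V$, we obtain

$$\overline P(H_\omega|y)\le\eta(y)+P(a_\omega^Tg\ge\delta/2,\ |g|\le r)+\mathbf 1\{2r|\Pi_Va_\omega|\ge\delta/2\}.$$

The averages over $\omega$ of $(a_\omega^Tg)^2$ and $|\Pi_Va_\omega|^2$ are at most $|g|^2/k$ and $p/k$. Markov's inequality gives (4). Taking expectations in (4) yields $\alpha/6\le\alpha/10+16(p+1)r^2/(k\delta^2)$, and the result follows. □

## 3. Reliable sets of priors

### 3.1. A constraint imposed by Bayes' rule

**Lemma 1.** *Consider a Bayesian method and disjoint Borel sets $A$ and $B$. If $\overline P(A|y)>\alpha/2$ and $\overline P(B^c|y')\le\alpha/3$, there are $g\in A$ and $g'\in B$ such that*

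$$(y'-y)^T(g-g')<0.$$

*Proof.* Choose a prior with $\pi(A|y)>\alpha/2$. Bayes' rule gives $\pi(dg|y')=w(g)\pi(dg|y)$, where $w(g)$ is proportional to $\exp((y'-y)^Tg)$. If the conclusion fails, then

$$\inf_Aw\ge\sup_Bw\ge\pi(B|y')\ge5/6.$$

Consequently $\pi(A|y')>5\alpha/12$. This contradicts $\pi(A|y')\le\pi(B^c|y')\le\alpha/3$. □

**Proposition 2.** *Let a Bayesian method have error at most $1/2$ for linear hypotheses on a $(k,\delta)$-cube. Suppose that $r\le\delta/2$ is a radius at the center and that $R$ is a radius at every vertex. Then*

$$R+\tfrac32\delta>\sqrt k/24.$$

*Proof.* Draw $\omega$ uniformly and, independently, $v\sim\mathcal N(0,I)$. Set

$$y=f_\omega+v,\qquad z=y+\delta a_\omega.$$

The law of $z$ is $Q_{2\delta}$. By Jensen's inequality and (3), its Kullback–Leibler divergence from $P_{f_0}$ is at most $8\delta^4/k$.

Talagrand's inequality [13] states that any law $Q$ can be coupled with $\mathcal N(f_0,I)$ so that the expected squared distance is at most $2\,\mathrm{KL}(Q\,\|\,\mathcal N(f_0,I))$. We can therefore draw $y'$ conditionally on $z$ so that $y'\sim P_{f_0}$ and $E|y'-z|^2\le16\delta^4/k$. Consider the events

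1. $\overline P(H_\omega|y)\ge\alpha$;
2. $\overline P(|g-f_\omega|>R\,|\,y)\le\alpha/3$;
3. $\overline P(|g-f_0|>r\,|\,y')\le\alpha/3$;
4. $|y'-z|\le12\delta^2/\sqrt k$.

By the error bound, (1) and Markov's inequality, they fail with probabilities at most $1/2$, $3/20$, $3/20$ and $1/9$. The sum is below 1, so all four hold at some outcome.

At this outcome take $A=H_\omega\cap B(f_\omega,R)$ and $B=B(f_0,r)$. These sets are disjoint, and $\overline P(A|y)\ge2\alpha/3$. For all $g\in A$ and $g'\in B$,

$$\begin{aligned}(y'-y)^T(g-g')&=\delta a_\omega^T(g-g')+(y'-z)^T(g-g')\\&\ge\frac{\delta^2}{2}-\frac{12\delta^2}{\sqrt k}\Big(R+\frac32\delta\Big).\end{aligned}$$

By Lemma 1, the last expression must be negative. □

The range of interest is $k^{1/4}\ll\delta\ll\sqrt k$. There a chi-squared test distinguishes the vertices from the center, and a confidence ball can react by enlarging its radius to order $\delta$. A set of priors that is concentrated at the center must instead have a radius of order $\sqrt k$ at some vertex.

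### 3.2. Reliability for all hypotheses on a convex class

Define the minimax radius $\varepsilon(\Theta)$ as the infimum of the numbers $\varepsilon\ge1$ for which some estimator, possibly randomized, satisfies $P_f(|\hat f-f|\le\varepsilon)\ge1/2$ for all $f\in\Theta$.

**Theorem 1.** *Let $\Theta\subseteq\mathbb R^n$ be nonempty and convex, and put $\varepsilon=\varepsilon(\Theta)$.*

*(a) There is a set of proper priors on $\mathbb R^n$ with error at most $\alpha$ for point hypotheses on $\Theta$, such that*

$$\sup_{f\in\Theta}E_f\overline P(|g-f|>246\,\varepsilon\,|\,y)\le2e^{-9\varepsilon^2}.$$

*(b) Suppose also that $\Theta=-\Theta$. Let a Bayesian method have error at most $1/2$ for point hypotheses on $\Theta$. Then every radius $r$ at every $f_0\in\frac12\Theta$ satisfies $\varepsilon\le C\max\{r,1\}$, where $C$ is a universal constant.*

The construction in (a) uses local entropy, due to Le Cam [14] and Birgé [15], which is known to determine the minimax rate on convex classes [16]. It combines priors on nets [17], a large atom as in [5], and translated exponential tails as in [18]. The additional step is to translate the whole net together with the atom. This allows all posteriors to be controlled at once.

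*Proof.* Call a set $u$-separated if its points are at mutual distances at least $u$. Say that $u\ge3$ is *adequate* if, for every $h\in\Theta$, each $u$-separated subset of $\Theta\cap B(h,2u)$ has at most $D=e^{5u^2}$ points.

*Step 1: $u=3\varepsilon$ is adequate.* Some estimator has error below $u/2$ with probability at least $1/2$ throughout $\Theta$. For $u$-separated points $g_i\in\Theta\cap B(h,2u)$, the events $\{|\hat f-g_i|<u/2\}$ are disjoint. By (2), each has $P_h$-probability at least $e^{-4u^2}/4$. There are thus at most $4e^{4u^2}\le D$ points.

*Step 2: construction from any adequate $u$.* Let $t\ge u$ and $h\in\Theta$. Shrinking toward $h$ and using convexity shows that $t$-separated subsets of $\Theta\cap B(h,2t)$ have at most $D$ points. Hence this set is covered by $D$ balls of radius $t$ with centers in $\Theta$.

Let $\mathcal Z$ be a maximal $u$-separated subset of $\Theta$. By induction, $B(h,2^ju)$ contains at most $D^j$ points of $\mathcal Z$ for $j\ge1$. The same bound holds for the shell $ju\le|z-h|<(j+1)u$. Therefore, for $h\in\mathcal Z$,

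$$\sum_{z\in\mathcal Z\setminus\{h\}}e^{-6u|z-h|}\le\sum_{j\ge1}e^{-ju^2}\le q:=2e^{-u^2}. \tag{5}$$

Write each $f\in\Theta$ as $h_f+\mu_f$, with $h_f\in\mathcal Z$ and $|\mu_f|<u$. Let $\pi_f$ put mass proportional to $e^{-6u|z-h_f|}$ at $z+\mu_f$, for each $z\in\mathcal Z$. The set of priors is $\{\pi_f:f\in\Theta\}$.

By (5), the odds against $\{f\}$ under $\pi_f$ are at most $q$. Likelihood ratios have mean 1, so the posterior odds have $P_f$-expectation at most $q$. Rejection of $\{f\}$ requires these odds to exceed $(1-\alpha)/\alpha$. Its probability is thus at most $2q\alpha\le\alpha$.

For contraction, let $f$ be the true vector and $h=h_f$. Under any prior $\pi_{f'}$, the ratio of the posterior masses at $z+\mu_{f'}$ and $h+\mu_{f'}$ is at most

$$L_z=\exp\big(v^T(z-h)+8ut-t^2/2\big),\qquad t=|z-h|.$$

Here $6ut$ comes from the prior weights and $2ut$ from $|\mu_f-\mu_{f'}|\le2u$. The bound does not depend on $f'$. Since $|z+\mu_{f'}-f|\le t+2u$,

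$$\overline P(|g-f|>82u\,|\,y)\le\min\Big\{1,\sum_{|z-h|>80u}L_z\Big\}\le\sum_{|z-h|>80u}L_z^{1/2}.$$

For $t\ge80u$ we have $E_fL_z^{1/2}=e^{4ut-t^2/8}\le e^{-6ut}$. By (5), the expectation of the last sum is at most $q$. Together with Step 1, this proves (a).

A draw from any one of these posteriors is a randomized estimator. We have therefore also shown that

$$\varepsilon(\Theta)\le82u\quad\text{for every adequate }u. \tag{6}$$

*Step 3: a small radius at one point yields an estimator.* Assume the conditions of (b). Since $f_0+\frac12\Theta\subseteq\Theta$, we may translate the method so that $r$ is a radius at $0$ and the error is at most $1/2$ on $\frac12\Theta$. Let

$$\mathcal K=\{y:\overline P(|g|>r\,|\,y)\le\alpha/3\}.$$

Each posterior probability is a ratio of everywhere finite Laplace transforms, and so is continuous in $y$. Thus $\mathcal K$ is closed, and $P_0(\mathcal K)\ge17/20$ by (1). Let $y'(z)$ be the lexicographically first nearest point of $\mathcal K$ to $z$, and define the estimator $T(z)=z-y'(z)$. We claim that

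$$P_\theta\big(|T-\theta|^4\le32r|\theta|^3\big)\ge1/3\qquad\text{for all }\theta\in\tfrac12\Theta. \tag{7}$$

Write $z=\theta+v$. If $v\in\mathcal K$, then $|T|\le|\theta|$, which proves (7) when $|\theta|\le2r$.

Otherwise put $\lambda=(2r/|\theta|)^{1/2}<1$ and $y=\lambda\theta+v$. The point $\lambda\theta$ lies in $\frac12\Theta$ and outside $B(0,r)$. With probability at least $1/2-3/20>1/3$, both $v\in\mathcal K$ and $\overline P(\{\lambda\theta\}|y)\ge\alpha$ hold. On this event, $y'(z)-y=(1-\lambda)\theta-T$ has norm at most $2|\theta|$. Lemma 1, with $A=\{\lambda\theta\}$ and $B=B(0,r)$, gives

$$\lambda\theta^T\big((1-\lambda)\theta-T\big)<2r|\theta|=\lambda^2|\theta|^2.$$

Hence $\theta^TT>(1-2\lambda)|\theta|^2$, and $|T-\theta|^2\le2|\theta|^2-2\theta^TT<4\lambda|\theta|^2$. Squaring proves (7).

*Step 4: $u=\max\{3,2^{15}r\}$ is adequate.* Take $u$-separated points $g_i\in\Theta\cap B(h,2u)$ with $h\in\Theta$. By symmetry and convexity, the points $\theta_i=(g_i-h)/4$ lie in $\frac12\Theta$. They are $u/4$-separated and have norm at most $u/2$. Moreover, $32r(u/2)^3<(u/8)^4$.

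By (7) and (2), the disjoint events $\{|T-\theta_i|<u/8\}$ each have $P_0$-probability at least $e^{-u^2/4}/9$. There are thus at most $9e^{u^2/4}\le e^{5u^2}$ points. Part (b) now follows from (6). □

The model in (a) is almost vacuous on $\Theta$ a priori, since every $f\in\Theta$ has upper probability at least $1-2e^{-9\varepsilon^2}$. Both parts apply, for any covariates, to the unit ball of the reproducing kernel Hilbert space of any kernel.

### 3.3. A hierarchical IGP

For linear hypotheses, a larger range of rates is available. We attain it with a model in which the number of basis functions is random and the prior mean is free in a ball of $\mathbb R^n$.

Let $\{0\}=V_0\subset V_1\subset\dots\subset V_J$, with $J\ge1$, be the spaces spanned by increasing sets of basis functions evaluated at the covariates. Denote their dimensions by $k_j$ and the orthogonal projections on them by $\Pi_j$. Put $n_j=k_j-k_{j-1}$ and, for any vector $z$, $z^{(j)}=(\Pi_j-\Pi_{j-1})z$.

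Let $\Lambda_{\mu,j}$ be the flat measure on $\mu+V_j$, normalized so that $\int e^{-|g-\mu|^2/2}\Lambda_{\mu,j}(dg)=1$.

**Definition 4.** *Given $c>0$, put $\tau_i=(n_i+5c^2)^{1/2}$. The hierarchical IGP is the set of priors*

$$\pi_\mu=\sum_{j=0}^J\exp\Big(-\frac12\sum_{i=1}^j(\tau_i+|\mu^{(i)}|)^2\Big)\Lambda_{\mu,j},\qquad|\mu|^2\le19Jc^2.$$

Gaussian integration shows that the posterior of $\pi_\mu$ is a mixture of the laws $\mathcal N(\mu+\Pi_j(y-\mu),\Pi_j)$. The weights are proportional to $e^{S_j/2}$, where

$$S_j=\sum_{i=1}^j\Big[|y^{(i)}-\mu^{(i)}|^2-(\tau_i+|\mu^{(i)}|)^2\Big]. \tag{8}$$

In the next two results, $\xi=2k_J/c^4+J/c^2+Je^{-c^2/2}$.

**Proposition 3.** *Suppose that $\operatorname{dist}(f,V_J)\le c$, and let $m$ be the smallest index with $\operatorname{dist}(f,V_m)\le c$. Under the hierarchical IGP:*

*(a) each linear hypothesis true at $f$ is rejected with probability at most $\alpha+\xi$;*

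*(b) for a universal constant $C$ and every $M>0$,*

$$E_f\overline P\big(|g-f|^2>M(k_m+Jc^2)\,\big|\,y\big)\le\xi+C/M.$$

*Proof.* Let $G$ be the event that, for all $i\le J$,

$$\big||v^{(i)}|^2-n_i\big|\le c^2,\qquad|v^Tf^{(i)}|\le c|f^{(i)}|.$$

By Chebyshev's inequality, $P_f(G^c)\le2k_J/c^4+J/c^2$. On $G$,

$$\tfrac12|f^{(i)}|^2-3c^2\le|y^{(i)}|^2-n_i\le2|f^{(i)}|^2+2c^2. \tag{9}$$

(a) Let $l$ minimize $\operatorname{dist}(f,V_j)^2+18c^2j$ over $0\le j\le J$, and take $\mu=f-\Pi_lf$. Comparison with $j=J$ gives $|\mu|^2\le19Jc^2$, so $\pi_\mu$ belongs to the model.

For $j<l$, minimality gives $\sum_{j<i\le l}|f^{(i)}|^2\ge18c^2(l-j)$. Since $\mu^{(i)}=0$ for $i\le l$, (9) implies $S_l-S_j\ge c^2$ on $G$. For $i>l$ we have $y^{(i)}-\mu^{(i)}=v^{(i)}$, so on $G$ the $i$th term of (8) is at most $-4c^2$. The components other than $l$ therefore have total weight at most $Je^{-c^2/2}$ on $G$.

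Component $l$ is $\mathcal N(f+\Pi_lv,\Pi_l)$. A linear hypothesis true at $f$ contains a half-space $\{g:a^T(g-f)\ge0\}$. Component $l$ gives this half-space the probability

$$U=\Phi\big(a^T\Pi_lv/|\Pi_la|\big),$$

where $\Phi$ is the standard normal distribution function. Thus $U$ is uniform on $(0,1)$, unless $\Pi_la=0$, in which case $U=1$. On $G$, rejection requires $U<\alpha+Je^{-c^2/2}$. This proves (a).

(b) Work on $G$ and take any $\mu$ in the model. For $i>m$ we have $|f^{(i)}|\le c$, so (9) gives $|y^{(i)}|^2\le\tau_i^2-c^2$. The $i$th term of (8) is then at most

$$(|y^{(i)}|+|\mu^{(i)}|)^2-(\tau_i+|\mu^{(i)}|)^2\le-c^2.$$

The components with $S_j\le S_m-c^2$ have total weight at most $Je^{-c^2/2}$. Every other component has $j\le m$ and, by (8),

$$|(\Pi_m-\Pi_j)(y-\mu)|^2\le c^2+2k_m+10Jc^2+2|\mu|^2.$$

The difference between its mean and $f$ is

$$\Pi_mv+(I-\Pi_m)(\mu-f)-(\Pi_m-\Pi_j)(y-\mu).$$

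Here $|\Pi_mv|^2\le k_m+Jc^2$ and $|(I-\Pi_m)(\mu-f)|\le|\mu|+c$. Its covariance has trace at most $k_m$. Its second moment about $f$ is therefore at most $C(k_m+Jc^2)$, uniformly in $\mu$. Markov's inequality completes the proof. □

For comparison, we give a version of the confidence balls of [7, 8, 9, 10]. Put

$$R_j^2=k_j+7Jc^2+2\sum_{i=j+1}^J\big(|y^{(i)}|^2-n_i\big).$$

The *ball method* selects the first $j$ that minimizes $R_j^2$ and reports all distributions on $B(\Pi_jy,R_j)$. A negative $R_j^2$ is replaced by zero.

**Proposition 4.** *If $\operatorname{dist}(f,V_J)\le c$, then with probability at least $1-\xi$ the selected ball contains $f$ and its squared radius is at most*

$$\min_j\{k_j+4\operatorname{dist}(f,V_j)^2\}+11Jc^2.$$

*Proof.* For every $j$,

$$|f-\Pi_jy|^2=|\Pi_jv|^2+\sum_{i=j+1}^J|f^{(i)}|^2+\operatorname{dist}(f,V_J)^2.$$

On the event $G$ of the previous proof, the left inequality of (9) bounds this by $R_j^2$. The right inequality gives $R_j^2\le k_j+4\operatorname{dist}(f,V_j)^2+11Jc^2$. □

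## 4. Application: regression functions of unknown smoothness

Let the covariates be the midpoints of the $n=N^d$ congruent cubic cells of $[0,1]^d$, where $N\to\infty$ through powers of 2. Fix $\beta>0$. For $s\ge\beta$, let $\Theta_s$ consist of the value vectors of the functions whose Hölder norms of orders $\beta$ and $s$ are both at most 1. Thus $0\in\Theta_s\subseteq\Theta_\beta$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that do not depend on $n$.

Call $k$ *admissible* if it is a power of $2^d$ with $1\le k\le n$. We use three classical facts.

**(F1)** There is $b_s>0$ such that $\Theta_s$ contains a $(k,\delta)$-cube centered at 0 whenever $k$ is admissible and $\delta\le b_s\sqrt n\,k^{-s/d}$.

To see this, take a smooth bump supported in $(0,1)^d$ and equal to 1 on $[1/4,3/4]^d$. Place a rescaled copy in each of $k$ congruent cubic cells. The value vectors of the copies are orthogonal, with equal squared lengths at least $2^{-d}n/k$. Their signed sums belong to $\Theta_s$ when the amplitude is at most a small multiple of $k^{-s/d}$.

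**(F2)** Let $V_j$ consist of the value vectors of polynomials of degree below $2^{j-1}\le N$ in each variable. Then $k_j=2^{(j-1)d}$, and the last of these spaces is $\mathbb R^n$. By Jackson's theorem [19], $\operatorname{dist}(f,V_j)\lesssim\sqrt n\,k_j^{-s/d}$ uniformly over the Hölder ball of order $s$.

**(F3)** The minimax radius satisfies $\varepsilon(\Theta_s)\asymp n^{1/2-s/(2s+d)}$.

The upper bound follows from (F2), using $\Pi_jy$ with $k_j\asymp n^{d/(2s+d)}$. For the lower bound, use (F1) with the same $k$ and $\delta=b\sqrt k$, for a small $b\le1/4$. By the Varshamov–Gilbert bound, the cube has a $\delta$-separated subset of at least $e^{k/8}$ vertices. An estimator with error below $\delta/2$ with probability at least $1/2$ would give $e^{k/8}\le4e^{\delta^2}$ by (2), which fails for large $k$.

**Definition 5.** *A sequence of methods, one for each $n$, is **reliable** for a family of hypotheses if its error on $\Theta_\beta$ has upper limit at most $\alpha$. It **attains** a function $\gamma:[\beta,\infty)\to[0,\infty)$ if, for all $s\ge\beta$ and all $\gamma'<\gamma(s)$,*

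$$\sup_{f\in\Theta_s}E_f\overline P\big(n^{-1/2}|g-f|>n^{-\gamma'}\,\big|\,y\big)\to0.$$

**Theorem 2.** *In this setting, let $\kappa^*=\max\{1/4,\,2\beta/(4\beta+d)\}$. A function $\gamma$ is attained by some sequence of*

1. *methods of bounded rank, reliable for linear hypotheses, if and only if*
$$\gamma(s)\le\Big(\frac12-\frac d{4\beta}\Big)_+\quad\text{for all }s\ge\beta;$$
2. *Bayesian methods, reliable for point hypotheses, if and only if*
$$\gamma(s)\le\frac{\beta}{2\beta+d}\quad\text{for all }s\ge\beta;$$
3. *Bayesian methods, reliable for linear hypotheses, if and only if there is $\kappa\in(0,\kappa^*]$ such that*
$$\gamma(s)\le\min\Big\{\kappa,\Big(\frac12-\frac{\kappa d}{2s}\Big)_+\Big\}\quad\text{for all }s\ge\beta;$$
4. *arbitrary methods, reliable for either family, if and only if*
$$\gamma(s)\le\min\Big\{\kappa^*,\frac s{2s+d}\Big\}\quad\text{for all }s\ge\beta.$$

*In case 1, a single Gaussian prior for each $n$ suffices. In case 3, the hierarchical IGP suffices.*

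Case 4 restates the known theory of adaptive confidence balls [7, 8, 9, 10] and serves as the benchmark for the other three.

*Proof.* A reliable sequence eventually has error at most $1/2$. If it attains $\gamma$ and $\gamma'<\gamma(s)$, then $n^{1/2-\gamma'}$ is eventually a radius at every point of $\Theta_s$, including 0.

Let $K$ be the largest admissible number not exceeding $n^{2d/(4\beta+d)}$. Then

$$K^{1/4}\asymp n^{1/2-\kappa^*},\qquad\sqrt n\,K^{-\beta/d}\ge K^{1/4}.$$

Moreover, if $k_J=K$, then

$$\sup_{f\in\Theta_\beta}\operatorname{dist}(f,V_J)\lesssim K^{1/4}. \tag{10}$$

Indeed, either $K=n$ and the distance is zero, or $K\asymp n^{2d/(4\beta+d)}$ and (F2) applies.

*Case 4.* Apply Proposition 1(a) to a cube in $\Theta_\beta$ with $k=K$ and $\delta=\min\{1,b_\beta\}K^{1/4}$. This gives $\gamma(s)\le\kappa^*$.

Next, let $R$ be a radius throughout $\Theta_s$. Estimate $f$ by the first point $z$ of a fixed dense sequence with $\overline P(|g-z|>2R\,|\,y)<1/2$, or by 0 if there is none. Whenever $\overline P(|g-f|>R\,|\,y)<1/2$, such a point exists and lies within $3R$ of $f$. Hence $\varepsilon(\Theta_s)\le\max\{1,3R\}$, and (F3) gives $\gamma(s)\le s/(2s+d)$.

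Conversely, use the ball method with $k_J=K$ and $c=n^{1/2-\kappa^*}\log n$. Then $J\lesssim\log n$ and $\xi\to0$. By (10), Proposition 4 eventually applies throughout $\Theta_\beta$. It gives reliability for point hypotheses and, on choosing $k_j\asymp n^{d/(2s+d)}$, the stated rates.

*Case 1.* Let $k$ be the largest admissible number not exceeding $n^{d/(2\beta)}$, and let $\delta=\min\{1/2,b_\beta\}$. By (F1) and Proposition 1(b), every radius at 0 is $\gtrsim n^{\min\{1/2,\,d/(4\beta)\}}$. This proves necessity.

For sufficiency, take $V_J=\mathbb R^n$. By (F2), there is a constant $C$ such that $|f^{(j)}|\le\rho_j:=C\sqrt n\,k_j^{-\beta/d}$ for all $f\in\Theta_\beta$. Use the prior

$$\mathcal N\Big(0,\sum_{j=1}^Jt_j(\Pi_j-\Pi_{j-1})\Big),\qquad t_j=J^2\rho_j^2,$$

and put $w_j=t_j/(1+t_j)$. The posterior of $a^Tg$ has mean $\sum_jw_ja^Ty^{(j)}$ and variance $\sigma_a^2=\sum_jw_j|a^{(j)}|^2$. The sampling variance of this mean is at most $\sigma_a^2$. Its absolute bias is at most

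$$\sum_j(1-w_j)\rho_j|a^{(j)}|\le J^{-1}\sum_j\sqrt{w_j}\,|a^{(j)}|\le\sigma_a/\sqrt J.$$

For large $n$, the error is therefore at most $\Phi(\Phi^{-1}(\alpha)+J^{-1/2})$, which tends to $\alpha$. The expected posterior second moment about $f$ is

$$\sum_j\big[(1-w_j)^2|f^{(j)}|^2+(w_j^2+w_j)n_j\big]\le3\sum_jk_j\min\{1,t_j\}\lesssim J^3\min\{n,n^{d/(2\beta)}\}.$$

Markov's inequality gives the stated rate.

*Case 2.* The class $\Theta_\beta$ is symmetric and convex. Sufficiency follows from Theorem 1(a) and (F3). Necessity follows from Theorem 1(b) at $f_0=0$ and (F3).

*Case 3.* For necessity, we may assume that $\kappa:=\sup_s\gamma(s)$ is positive. Case 4 gives $\kappa\le\kappa^*$. Fix $s$ with $\gamma(s)>0$, and choose $0<\gamma'<\gamma(s)$ and $\gamma'<\kappa'<\kappa$. For large $n$, $r=n^{1/2-\kappa'}$ is a radius at 0, and $R=n^{1/2-\gamma'}\ge r$ is a radius throughout $\Theta_s$.

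By (F1), $\Theta_s$ contains a cube centered at 0 with $\delta=2r$ and $k\asymp\min\{n,n^{\kappa'd/s}\}$. Proposition 2 gives $4R>\sqrt k/24$, and hence

$$\frac12-\gamma'\ge\min\Big\{\frac12,\frac{\kappa'd}{2s}\Big\}.$$

Since $\gamma'>0$, this forces $\gamma'\le1/2-\kappa'd/(2s)$. Letting $\kappa'\uparrow\kappa$ and then $\gamma'\uparrow\gamma(s)$ proves necessity.

For sufficiency, use the hierarchical IGP with $k_J=K$ and $c=n^{1/2-\kappa}\log n$. Again $\xi\to0$, and by (10) Proposition 3 eventually applies throughout $\Theta_\beta$. Part (a) gives reliability. For $f\in\Theta_s$, (F2) gives $k_m\lesssim\min\{n,n^{\kappa d/s}\}$. Part (b), with $M=\log n$, then gives the squared radius

$$\min\{n,n^{\kappa d/s}\}+n^{1-2\kappa},$$

up to powers of $\log n$. Dividing by $n$ yields the stated exponents. □

The bound in case 3 equals $s/(2s+d)$ only when $\kappa=s/(2s+d)$. Hence no reliable sequence of sets of priors attains the minimax exponent at two different smoothness levels. In the hierarchical IGP, the data select the number of basis functions, while the degree of imprecision $c$ is fixed in advance. The theorem shows that no other set of priors attains better exponents.

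### 4.1. Example

Take $d=\beta=1$, so that reliability is required on a ball of Lipschitz functions. Table 1 lists the resulting exponents. Passing from one prior to a set of priors improves the exponent from $1/4$ to $1/3$. A further gain on smoother functions is possible, but it must be paid for on the Lipschitz class.

| Method | Hypotheses | $s=1$ | $s=2$ |
|---|---|---|---|
| Best method of bounded rank | linear | 1/4 | 1/4 |
| Best set of priors | all | 1/3 | 1/3 |
| Hierarchical IGP, $\kappa=1/3$ | linear | 1/3 | 1/3 |
| Hierarchical IGP, $\kappa=2/5$ | linear | 3/10 | 2/5 |
| Ball method | all | 1/3 | 2/5 |

Table 1: Exponents $\gamma(s)$ for $d=\beta=1$. The minimax exponents are $1/3$ and $2/5$.

### 4.2. Reliability without smoothness assumptions

In the absence of prior knowledge, one may be unwilling to specify even $\beta$. On the same grids, say that a sequence of methods *converges* at a function $\varphi$, with value vector $f$, if $E_f\overline P(|g-f|>\epsilon\sqrt n\,|\,y)\to0$ for every $\epsilon>0$.

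**Proposition 5.**

*(a) There is a sequence of hierarchical IGPs with error at most $\alpha+o(1)$ for linear hypotheses on all of $\mathbb R^n$. It contracts at the root mean square rate $n^{-1/4}$, up to logarithmic factors, on every Hölder ball of order at least $d/2$.*

*(b) No sequence of Bayesian methods has error at most $\alpha+o(1)$ for linear hypotheses on $[-1,1]^n$ and converges at every continuous function bounded by 1.*

*(c) There is a sequence of ball methods with both properties in (b).*

*Proof.* For (a) and (c), take $V_J=\mathbb R^n$ and $c=n^{1/4}\log n$, so that $\xi\to0$. Part (a) follows from Proposition 3, since (F2) gives $k_m\lesssim\sqrt n$ when $s\ge d/2$. Part (c) follows from Proposition 4 and the Weierstrass approximation theorem.

Suppose that a sequence as in (b) exists. We construct continuous functions $\varphi_l$ inductively, starting from $\varphi_0=0$ and the amplitude $A_1=1/100$.

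Given $\varphi_{l-1}$ and $A_l$, choose a sample size $\nu_l$, larger than the previous ones, at which the error is at most $1/2$ and $A_l\sqrt{\nu_l}/2$ is a radius at $\varphi_{l-1}$. Changing each grid value by $\pm A_l$ gives a $(\nu_l,A_l\sqrt{\nu_l})$-cube. Since $1/50+3A_l/2<1/24$, Proposition 2 shows that $\sqrt{\nu_l}/50$ fails to be a radius at some vertex. Let $\varphi_l$ be a continuous function with those grid values and with $\|\varphi_l-\varphi_{l-1}\|_\infty\le A_l$. Set $A_{l+1}=\alpha A_l/(2\sqrt{\nu_l})$.

The amplitudes sum to less than 1. Thus all the cubes lie in the required sets, and $\varphi_l$ converges uniformly to a continuous $\varphi$ bounded by 1.

On the grid of size $\nu_l$, the value vectors of $\varphi$ and $\varphi_l$ are within Euclidean distance $\alpha/100$. Their sampling laws are then within $\alpha/100$ in total variation. For the value vector $f$ of $\varphi$, it follows that

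$$E_f\overline P\big(|g-f|>\sqrt{\nu_l}/100\,\big|\,y\big)\ge\frac\alpha{20}-\frac\alpha{100}$$

for every $l$. This contradicts convergence at $\varphi$. □

## 5. Conclusions

We have determined the contraction exponents that are compatible with reliable decisions in Gaussian regression over Hölder classes on a regular grid. The questions of the introduction have the following answers.

- Imprecision gives a polynomial gain. No reliable precise method attains the minimax exponent, and neither does an IGP with a bounded number of basis functions.
- For a suitable set of priors, reliability for all hypotheses costs only a constant factor in the minimax radius $\varepsilon(\Theta)$. This holds on every convex class.
- Bayes' rule prevents adaptation. A reliable set of priors is minimax for at most one smoothness level, and the hierarchical IGP attains all the exponents that are possible.

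The results assume a known noise variance and concern the function values at the covariates. The constructed priors depend on $n$, and the construction of Theorem 1 is not intended as an algorithm. Sets of priors selected from the data are not Bayesian in our sense. They are subject to case 4 of Theorem 2, and to case 1 if their rank is bounded. Finally, our criterion concerns the upper probabilities of hypotheses, so it does not exclude adaptive credible balls for which only coverage of the ball is required.

It remains open whether every exponent function in case 3 can be attained by one set of priors that does not depend on $n$, and what the corresponding limits are for random covariates or an unknown noise variance.

## References

[1] P. Walley, Statistical Reasoning with Imprecise Probabilities, Chapman and Hall, 1991.

[2] F. Mangili, A prior near-ignorance Gaussian process model for nonparametric regression, International Journal of Approximate Reasoning 78 (2016) 153–171.

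[3] M. S. Balch, R. Martin, S. Ferson, Satellite conjunction analysis and the false confidence theorem, Proceedings of the Royal Society A 475 (2019) 20180565.

[4] R. Martin, Which statistical hypotheses are afflicted with false confidence?, arXiv:2404.16228 (2024).

[5] P. Walley, Reconciling frequentist properties with the likelihood principle, Journal of Statistical Planning and Inference 105 (2002) 35–65.

[6] B. T. Knapik, A. W. van der Vaart, J. H. van Zanten, Bayesian inverse problems with Gaussian priors, Annals of Statistics 39 (2011) 2626–2657.

[7] K.-C. Li, Honest confidence regions for nonparametric regression, Annals of Statistics 17 (1989) 1001–1008.

[8] Y. Baraud, Confidence balls in Gaussian regression, Annals of Statistics 32 (2004) 528–551.

[9] T. T. Cai, M. G. Low, Adaptive confidence balls, Annals of Statistics 34 (2006) 202–228.

[10] J. Robins, A. W. van der Vaart, Adaptive nonparametric confidence sets, Annals of Statistics 34 (2006) 229–253.

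[11] B. Szabó, A. W. van der Vaart, J. H. van Zanten, Honest Bayesian confidence sets for the $L^2$-norm, Journal of Statistical Planning and Inference 166 (2015) 36–51.

[12] Yu. I. Ingster, I. A. Suslina, Nonparametric Goodness-of-Fit Testing Under Gaussian Models, Springer, 2003.

[13] M. Talagrand, Transportation cost for Gaussian and other product measures, Geometric and Functional Analysis 6 (1996) 587–600.

[14] L. Le Cam, Convergence of estimates under dimensionality restrictions, Annals of Statistics 1 (1973) 38–53.

[15] L. Birgé, Approximation dans les espaces métriques et théorie de l'estimation, Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 65 (1983) 181–237.

[16] M. Neykov, On the minimax rate of the Gaussian sequence model under bounded convex constraints, arXiv:2201.07329 (2022).

[17] S. Ghosal, J. K. Ghosh, A. W. van der Vaart, Convergence rates of posterior distributions, Annals of Statistics 28 (2000) 500–531.

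[18] L. R. Pericchi, P. Walley, Robust Bayesian credible intervals and prior ignorance, International Statistical Review 59 (1991) 1–23.

[19] A. F. Timan, Theory of Approximation of Functions of a Real Variable, Pergamon Press, 1963.
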